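# On the approximate domain optimization of non-concave criteria over convex domains: dimension-free guarantees with the optimal exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We prove a finite-time version of the confidence bound of Lecchini-Visintini, Lygeros and Maciejowski for approximate domain optimizers. The domain is a convex body, and the criterion is a measurable function observed through unbiased evaluations in $[0,1]$. Let $\zeta$ bound the gap between the criterion and its concave envelope. For $\zeta\le\epsilon$, we show that a Markov Chain Monte Carlo method attains value imprecision $\epsilon$ and residual domain $\alpha$, at any fixed confidence, with $\alpha^{-\zeta/\epsilon}$ evaluations times a polynomial in $1/\epsilon$ and $\log(1/\alpha)$. By the recent proof of the Kannan–Lovász–Simonovits conjecture, this number does not depend on the dimension. Finally, we show that no method has a smaller exponent than $\zeta/\epsilon$ on all convex domains, even with exact evaluations.**

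## I. Introduction

A global optimizer of a general criterion $U:\Theta\to[0,1]$ on a continuous domain cannot be found in finite time. A more modest goal is an approximate domain optimizer: a point whose value is exceeded by more than $\epsilon$ on at most a fraction $\alpha$ of $\Theta$. Let $\Theta(\epsilon,\alpha)$ be the set of these points. The main theorem of Lecchini-Visintini, Lygeros and Maciejowski [1, Theorem 2] (see also [2]) states that the distribution $\pi$ with density proportional to $[U+\delta]^J$ satisfies

$$
\pi(\Theta(\epsilon,\alpha))\ge
\frac{1}{1+\left[\frac{1+\delta}{\epsilon+1+\delta}\right]^J\left[\frac1\alpha\frac{1+\delta}{\epsilon+\delta}-1\right]\frac{1+\delta}{\delta}}. \tag{1}
$$

Thus $J$ need only grow like $\log(1/\alpha)$. However, (1) describes a Markov chain at equilibrium, and the general bound in [1], [2] on the time to get there exceeds $\alpha^{-1/\epsilon}$. Blind random search needs about $1/\alpha$ evaluations [3], [4], [5]. Methods for concave or very nearly concave criteria avoid this cost, but pay a power of the dimension instead [6], [7], [8], [9].

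In this paper we prove a bound of the form (1) for the $k$-th state of a chain. It holds for every measurable criterion on a convex body, when evaluations lie in $[0,1]$. Its error terms do not involve the dimension, and they involve the criterion only through a bound $\zeta$ on the gap to its concave envelope. For fixed $\epsilon$, $\zeta$ and confidence, we deduce that the smallest number of evaluations sufficient on all convex bodies is

$$
\alpha^{-\min\{1,\ \zeta/\epsilon\}+o(1)}\qquad(\alpha\to0). \tag{2}
$$

Blind search can therefore be beaten by a power of $\alpha$ exactly when $\zeta<\epsilon$. In that range a chain with weights $[U+\delta]^J$ has the best possible exponent. For concave criteria its cost is polynomial in $\log(1/\alpha)$ and $1/\epsilon$, uniformly in the dimension.

Section II fixes the setting. Section III introduces the target distribution, states the finite-time bound (Theorem 1) and the upper and lower bounds on cost (Theorems 2 and 3), and compares them with earlier work. Section IV describes the chain and its convergence (Theorem 4). All proofs are in the Appendix.

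## II. Approximate domain optimizers

Throughout, $\epsilon,\alpha,\sigma\in(0,1)$ and logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

*Assumption 1:* $\Theta\subset\mathbb R^n$ is compact and convex with non-empty interior, and $U:\Theta\to[0,1]$ is Borel measurable. An evaluation at $\theta$ returns a fresh, independent random variable $u\in[0,1]$ with mean $U(\theta)$.

This covers expected value criteria whose noise distribution depends on $\theta$, as well as deterministic criteria, for which $u=U(\theta)$. The domain is known. By the cost of a method we mean the number of evaluations it makes. Let $\mu$ be the uniform probability measure on $\Theta$.

*Definition 1 (Approximate domain optimality [1]):* The set of approximate domain optimizers with value imprecision $\epsilon$ and residual domain $\alpha$ is

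$$
\Theta(\epsilon,\alpha)=\{\hat\theta\in\Theta\mid \mu\{U>U(\hat\theta)+\epsilon\}\le\alpha\}.
$$

Set $q=\min\{y\mid\mu\{U>y\}\le\alpha\}\in[0,1]$. Then

$$
\mu\{U\ge q\}\ge\alpha,\qquad \Theta(\epsilon,\alpha)=\{U\ge q-\epsilon\}. \tag{3}
$$

We measure lack of concavity in the manner of Aubin and Ekeland [10].

*Definition 2 (Defect):* Let $V:\Theta\to[0,1]$ be the smallest concave function with $V\ge U$. The defect of $U$ is $\sup_\Theta(V-U)$.

Every criterion has a defect in $[0,1]$, and $\zeta$ will denote any upper bound on it. A criterion with small positive defect may be discontinuous and may have arbitrarily many local maxima.

Both definitions are invariant under affine changes of coordinates. Without loss of generality we therefore suppose that

$$
\{\theta: |\theta|\le1\}\subseteq\Theta,\qquad \operatorname{Cov}(\mu)\preceq4I. \tag{4}
$$

Indeed, (4) holds when $\mu$ has mean zero and identity covariance [11]. The factor 4 allows this position to be computed only approximately.

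## III. Random domain optimizers

### A. Proposed distribution family

Fix an integer $J$ and a number $\delta\ge1$ such that

$$
\beta:=J/\delta\ge2.
$$

A bounded concave function can be arbitrarily steep near the boundary of $\Theta$, where most of the volume lies in high dimension. Shrinking the domain removes the steep part, but it may also remove the best values of a non-concave criterion. We therefore keep both the domain and a shrunken copy.

A state is a pair $s=(z,i)\in\Theta\times\{0,1\}$. Its candidate optimizer and its weight are

$$
\theta(s)=\Big(1-\frac i\beta\Big)z,\qquad
w(s)=\left[\frac{U(\theta(s))+\delta}{1+\delta}\right]^J.
$$

Let $\bar\mu$ be the product of $\mu$ and the law of a fair bit. The target distribution is

$$
\bar\pi(ds)=\frac{w(s)}{Z}\,\bar\mu(ds),\qquad Z=\int w\,d\bar\mu .
$$

Conditioned on $i=0$, this is the distribution $\pi$ of (1). An elementary comparison of weights shows that the second copy costs only a factor 2 in $\alpha$.

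*Proposition 1:* Under Assumption 1,

$$
\bar\pi\{s\mid\theta(s)\in\Theta(\epsilon,\alpha)\}\ge
\frac1{1+\left[1-\frac{\epsilon}{1+\delta}\right]^J\left[\frac2\alpha-1\right]}.
$$

### B. Finite-time guarantees

Our main result transfers this bound to the chain of Section IV after finitely many steps.

*Theorem 1:* There is a universal constant $C_1\ge1$ with the following property. Let Assumption 1 hold, let $U$ have defect at most $\zeta$, and let $s_k$ be the state of Algorithm I after $k$ steps. Then, for all $\epsilon$, $\alpha$ and $k$,

$$
\Pr\{\theta(s_k)\in\Theta(\epsilon,\alpha)\}\ge
\frac1{1+\left[1-\frac{\epsilon}{1+\delta}\right]^J\left[\frac2\alpha-1\right]}
-\exp\left(\beta-\frac{k}{C_1\beta^7e^{\beta\zeta}}\right)-C_1e^{-\beta}. \tag{5}
$$

Each step makes at most $4J^2$ evaluations.

The constant $C_1$ is proportional to the constant in the Kannan–Lovász–Simonovits inequality. That this constant is universal is proved in the recent preprint [12]. With the earlier bound of [13] in its place, Theorem 1 holds with $C_1=O(\log(n+1))$.

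The chain does not use $\zeta$, which enters only the choice of the run length.

*Corollary 1:* In the setting of Theorem 1, let

$$
t=\log\frac{C_1+3}{\alpha(1-\sigma)},\qquad \delta=t,\qquad J=\left\lceil\frac{t(1+t)}{\epsilon}\right\rceil .
$$

Then $\theta(s_k)\in\Theta(\epsilon,\alpha)$ with probability at least $\sigma$ for each

$$
k\ge2C_1\left(\frac{t+2}{\epsilon}\right)^8e^{(t+2)\zeta/\epsilon}.
$$

Taking the best of several runs improves the dependence on the confidence.

*Theorem 2:* Let Assumption 1 hold, and suppose that a bound $\zeta\le\epsilon$ on the defect is given. Then a point of $\Theta(\epsilon,\alpha)$ can be found with probability at least $\sigma$ using at most

$$
C_2\,\alpha^{-\zeta/\epsilon}\,\epsilon^{-10}\,\log^{12}\frac e\alpha\;\log^2\frac e{1-\sigma} \tag{6}
$$

evaluations, where $C_2$ is a universal constant.

In particular, the cost is polynomial in $\log(1/\alpha)$ and $1/\epsilon$ whenever $\zeta\le\epsilon/\log(e/\alpha)$. For fixed $\zeta>0$, the power of $\alpha$ in (6) cannot be reduced.

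*Theorem 3:* Fix $0<\zeta\le\epsilon<1$ and $0<\kappa<\zeta/\epsilon$. There are constants $c,C>0$, depending only on these three numbers, such that for every sufficiently small $\alpha$ there is a convex polytope $\Theta$ of dimension at most $C\log(1/\alpha)$ with the following property. Suppose that a randomized method makes at most $N$ exact evaluations, and returns a point of $\Theta(\epsilon,\alpha)$ with probability at least $\sigma$ for every Lipschitz criterion $U:\Theta\to[0,1]$ of defect at most $\zeta$. Then

$$
N+1\ge c\,\sigma\,\alpha^{-\kappa}.
$$

The dimension here is logarithmic in $1/\alpha$. Allowing an extra factor polynomial in $n$ would therefore not lower the exponent either.

Let $N^*(\epsilon,\alpha,\sigma,\zeta)$ be the smallest $N$ such that, on every convex body of every dimension, some method with at most $N$ evaluations has confidence $\sigma$ for all problems satisfying Assumption 1 with defect at most $\zeta$. The precise form of (2) is the following.

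*Corollary 2:* For fixed $\epsilon$, $\sigma$ and $\zeta\in[0,1]$,

$$
\lim_{\alpha\to0}\frac{\log(1+N^*(\epsilon,\alpha,\sigma,\zeta))}{\log(1/\alpha)}=\min\left\{1,\frac\zeta\epsilon\right\}.
$$

### C. Related methods

The general finite-time bound of [1, Proposition 2] uses independent uniform proposals and asks for a number of steps proportional to $[(1+\delta)/\delta]^J$. With the value of $J$ prescribed there, this quantity is at least $\alpha^{-1/\epsilon}$. On convex domains, Corollary 1 replaces the exponent $1/\epsilon$ by $\zeta/\epsilon$.

Vidyasagar [3] estimates the criterion at about $1/\alpha$ independent points. This approach has since been refined in the literature on infinite-armed bandits. Gong and Sellke [5] obtain expected cost $O(\alpha^{-1}\epsilon^{-2}\log\frac1\alpha\log\frac1{1-\sigma})$, which matches the lower bound of [4] up to the factor $\log(1/\alpha)$. These methods need no convex domain and depend on $\epsilon$ more favorably than (6). For every fixed $\zeta<\epsilon$, however, (6) is smaller by a power of $\alpha$ as $\alpha\to0$.

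The closest work on nearly concave criteria is that of Belloni, Liang, Narayanan and Rakhlin [6]. They show that simulated annealing has cost polynomial in $n$ when the defect is $O(\epsilon/n)$. Risteski and Li [7] determine, up to logarithmic factors, how large a perturbation permits polynomial cost. For concave criteria with noise, Fokkema, van der Hoeven, Lattimore and Mayo [8] attain cost $n^3/\epsilon^2$ up to logarithms, and a smaller power of $n$ is reported in [9]. These methods approximate the global maximum, which is a stronger requirement than ours. Theorem 2 shows that under domain approximation neither the cost nor the tolerable defect need depend on $n$. We know of no earlier determination of the exponent in (2).

Dimension-free bounds are also known in sampling. Hairer, Stuart and Vollmer [14] obtain them for Gaussian reference measures. Gopi, Lee and Liu [15] obtain nearly dimension-free evaluation counts for convex Lipschitz potentials with a strongly convex regularizer. We borrow their principle of letting the proposal account for the known part of the target. Our setting provides neither strong convexity nor a Lipschitz constant.

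## IV. Generating the optimizers by MCMC

Algorithm I proposes a move that preserves $\bar\mu$ and submits it to the test of Algorithm II.

**Algorithm I (Markov chain)**

```
initialization
    Set h = 1/(32 β^5)
    Draw z_0 uniformly from Θ and a fair bit i_0; set s_0 = (z_0, i_0)
for k = 0, 1, 2, ...
    Draw y from N(z_k, hI)
    Draw z' from N(y, hI) conditioned on Θ
    Draw a fair bit i'; set s' = (z', i')
    Run Algorithm II with θ = θ(s_k) and θ' = θ(s')
    Set s_{k+1} = s' if it accepts, and s_{k+1} = s_k otherwise
```

**Algorithm II (acceptance test)**

```
Set S = 0
repeat
    Toss a fair coin
    Heads: evaluate at θ' to get u; add 1 to S with probability (u+δ)/(1+δ)
    Tails: evaluate at θ to get u; subtract 1 from S with probability (u+δ)/(1+δ)
until |S| = J or 4J² rounds have been made
Accept if and only if S = J
```

The move from $z_k$ to $z'$ is the proximal sampler of [16], [17] applied to the uniform distribution, as in [18]. It makes no evaluation of $U$, and we assume that it is carried out exactly. On a box it consists of $n$ scalar truncated normal draws. On a general convex body it is a log-concave sampling problem, whose arithmetic cost does depend on $n$.

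Algorithm II is a truncated gambler's ruin. It implements a damped form of Barker's acceptance rule without bias, in the spirit of the Bernoulli factory methods of [19].

*Proposition 2:* Under Assumption 1, Algorithm II accepts $s'$ against $s$ with probability

$$
a(s,s')=\varrho(s,s')\,\frac{w(s')}{w(s)+w(s')},
$$

where $\varrho$ is symmetric and $1/2\le\varrho\le1$.

This is the only property of the test that we use. For a deterministic criterion one can take $\varrho=1$ and compute $a$ directly, with one new evaluation per step.

*Theorem 4:* Under the assumptions of Theorem 1, the law $\bar\pi_k$ of $s_k$ satisfies

$$
\|\bar\pi_k-\bar\pi\|\le\exp\left(\beta-\frac{k}{C_1\beta^7e^{\beta\zeta}}\right)+C_1e^{-\beta}.
$$

The proof compares the weights with those of the concave envelope on the shrunken copy. The envelope is Lipschitz there, an observation used in [20]. The comparison is of Holley–Stroock type [21] and yields a weak Poincaré inequality, as in [22]. To reach the exponent in (2), the factor $e^{\beta\zeta}$ must be paid only once, for the motion within the shrunken copy and the passage between the copies together.

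## V. Concluding remarks

On convex domains, the equilibrium guarantee (1) has a finite-time counterpart that does not involve the dimension (Theorem 1). When the defect is at most the value imprecision, the resulting cost has the optimal exponent in the residual domain (Theorems 2 and 3). For larger defects blind search already has the optimal exponent.

Optimality is claimed only for this exponent. We have not optimized the powers of $1/\epsilon$ and $\log(1/\alpha)$ in (6). The lower bound uses specially constructed polytopes, and the exponent may be smaller on particular domains such as boxes or balls.

## Appendix

### A. Facts about log-concave measures

**(F1)** [12] There is a universal $C_0\ge1$ such that every log-concave probability measure $\nu$ on $\mathbb R^n$ and every bounded smooth $f$ satisfy

$$
\operatorname{Var}_\nu f\le C_0\,\|\operatorname{Cov}(\nu)\|_{\rm op}\int|\nabla f|^2\,d\nu .
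$$

**(F2)** [23] Suppose that a probability density is proportional to $e^{-|z-y|^2/(2h)}$ times a log-concave function. Then its covariance is at most $hI$, and every $\Lambda$-Lipschitz function $F$ satisfies $\Pr\{|F-\mathbb EF|>r\}\le2e^{-r^2/(2h\Lambda^2)}$.

**(F3)** [24] A real log-concave random variable with mean zero and variance at most one satisfies $\Pr\{|X|>r\}\le e^{1-r}$ for all $r\ge0$.

### B. Proofs of the propositions

*Proof of Proposition 1.* Let $A=\{(z,0)\mid U(z)\ge q\}$ and $B=\{s\mid U(\theta(s))<q-\epsilon\}$. By (3), $B$ is the set of unsuccessful states, $\bar\mu(A)\ge\alpha/2$ and $\bar\mu(B)\le1-\alpha/2$. We may assume $q>\epsilon$, since otherwise $B$ is empty. As $q\le1$,

$$
\frac{\bar\pi(B)}{1-\bar\pi(B)}\le\frac{\bar\pi(B)}{\bar\pi(A)}
\le\Big[\frac2\alpha-1\Big]\Big[\frac{q-\epsilon+\delta}{q+\delta}\Big]^J
\le\Big[\frac2\alpha-1\Big]\Big[1-\frac\epsilon{1+\delta}\Big]^J .
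$$

Rearranging gives the claim. ∎

*Proof of Proposition 2.* Put $r=(U(\theta)+\delta)/(1+\delta)$ and define $r'$ likewise. Then $w(s)=r^J$, $w(s')=(r')^J$ and $r,r'\ge1/2$. In each round, independently, $S$ increases with probability $r'/2$ and decreases with probability $r/2$.

A path that stops at $J$ with $j$ decreases and $l$ idle rounds has probability

$$
(r')^J\,2^{-J}(rr'/4)^j\,[1-(r+r')/2]^l .
$$

Summing over the paths of length at most $4J^2$ gives $a=w(s')H$, where $H$ is symmetric in $r$ and $r'$. By reflecting the paths, the probability of stopping at $-J$ is $w(s)H$. Thus the formula holds with $\varrho=[w(s)+w(s')]H$, which is the probability of reaching $\pm J$ within $4J^2$ rounds.

Consider the walk without truncation, and set $x=\frac12|\log(r'/r)|$. By the gambler's ruin formula, the expected number of non-idle rounds needed to reach $\pm J$ is $J\tanh(Jx)/\tanh x\le J^2$. It equals $J^2$ if $x=0$. The mean wait for a non-idle round is $2/(r+r')\le2$. The expected duration is thus at most $2J^2$, and Markov's inequality gives $\varrho\ge1/2$. ∎

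### C. Proof of Theorem 4

Write $w_i(z)=w(z,i)$. Let $\mu_y$ denote $N(y,hI)$ conditioned on $\Theta$. Unless otherwise indicated, $\mathbb E$ refers to

$$
z\sim\mu,\qquad y\sim N(z,hI),\qquad z'\sim\mu_y,
$$

with independent fair bits $i,i'$, and $s=(z,i)$, $s'=(z',i')$. By Bayes' rule, $z$ and $z'$ are independent with law $\mu_y$ given $y$. In particular $(s,s')$ is exchangeable and $z'\sim\mu$.

*Step 1: A concave comparison function.* The function $\psi(v)=J\log\frac{v+\delta}{1+\delta}$ is concave, increasing and $\beta$-Lipschitz on $[0,1]$, with values in $[-\beta,0]$. Define

$$
\phi(z)=\psi\big(V((1-1/\beta)z)\big).
$$

Then $\phi$ is concave, and $e^\phi$, $w$ and $Z$ all lie in $[e^{-\beta},1]$.

We have $V-\zeta\le U\le V$. Concavity and $0\le V\le1$ also give $V((1-1/\beta)z)\ge V(z)-1/\beta\ge U(z)-1/\beta$. Hence

$$
e^{\phi-\beta\zeta}\le w_1\le e^\phi,\qquad w_0\le e^{\phi+1}. \tag{7}
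$$

By (4), the ball of radius $1/\beta$ about any point of $(1-1/\beta)\Theta$ lies in $\Theta$. Since $0\le V\le1$, every supergradient of $V$ at such a point has norm at most $\beta$. Therefore $\phi$ is $\beta^2$-Lipschitz on $\Theta$.

Let $G$ be the event $|\phi(z)-\phi(z')|\le1$. Given $y$, the difference $\phi(z)-\phi(z')$ has mean zero and is a $\sqrt2\beta^2$-Lipschitz function of $(z,z')$. Applying (F2) to $\mu_y\otimes\mu_y$ gives

$$
p:=\Pr(G^c)\le2e^{-1/(4h\beta^4)}=2e^{-8\beta}. \tag{8}
$$

*Step 2: A Poincaré inequality.* Let $\nu$ be the probability measure proportional to $e^\phi\mu$. It is log-concave, and $\nu\le e^\beta\mu$. For a unit vector $v$, put $X=\langle v,z-\mathbb Ez\rangle/2$. By (4) and (F3),

$$
\int X^2d\nu\le\int_0^\infty2r\min\{1,e^{\beta+1-r}\}\,dr=(\beta+1)^2+2(\beta+2)\le(\beta+3)^2 .
$$

Since $\beta\ge2$, it follows that $\operatorname{Cov}(\nu)\preceq25\beta^2I$. By (F1), $\nu$ satisfies a Poincaré inequality with constant $C_P=25C_0\beta^2$. Set

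$$
\Gamma=2+C_P/h\le801\,C_0\beta^7 .
$$

We claim that every bounded measurable $g$ on $\Theta$ satisfies

$$
\int e^\phi\,(g-\nu(g))^2\,d\mu\le\Gamma\;\mathbb E\big[e^{\phi(z)}(g(z)-g(z'))^2\big]. \tag{9}
$$

The variance decomposition used for this is standard; see [13], [17].

Let $\xi\sim\nu$, let $Y\sim N(\xi,hI)$, and put $F(y)=\mathbb E[g(\xi)\mid Y=y]$. The conditional law of $\xi$ is proportional to $e^\phi\mu_y$. Differentiation gives $\nabla F(y)=h^{-1}\operatorname{Cov}(g(\xi),\xi\mid Y=y)$. By (F2) and the Cauchy–Schwarz inequality,

$$
|\nabla F(y)|^2\le h^{-1}\operatorname{Var}(g(\xi)\mid Y=y).
$$

Poincaré constants are subadditive under convolution, so the law of $Y$ has constant at most $C_P+h$. Consequently

$$
\operatorname{Var}_\nu g=\mathbb E\operatorname{Var}(g(\xi)\mid Y)+\operatorname{Var}F(Y)\le\Gamma\,\mathbb E\operatorname{Var}(g(\xi)\mid Y).
$$

Multiplying by $\int e^\phi d\mu$ bounds the left side of (9) by $\Gamma\,\mathbb E[e^{\phi(z)}(g(z)-F(y))^2]$. For each $y$, the number $F(y)$ minimizes $c\mapsto\int e^\phi(g-c)^2d\mu_y$. Replacing it by $g(z')$ and averaging over $z'\sim\mu_y$ proves (9).

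*Step 3: The Dirichlet form.* Let $P$ be the transition operator of the chain. By exchangeability and Proposition 2, $P$ is reversible with respect to $\bar\pi$, and

$$
\mathcal E(f):=\langle f,(I-P)f\rangle_{\bar\pi}
=\frac1{2Z}\,\mathbb E\left[\varrho(s,s')\frac{w(s)w(s')}{w(s)+w(s')}\,(f(s)-f(s'))^2\right].
$$

By the Cauchy–Schwarz inequality, the expression in brackets is at most $w(s)f(s)^2+w(s')f(s')^2$. Thus $\mathcal E(f)\le\bar\pi(f^2)$, and the spectrum of $P$ lies in $[0,1]$. In particular $P^2\preceq P$, so

$$
\operatorname{Var}_{\bar\pi}(Pf)\le\operatorname{Var}_{\bar\pi}f-\mathcal E(f). \tag{10}
$$

Write $f_j(z)=f(z,j)$, and for $j=0,1$ set

$$
D_j=\mathbb E\big[\min\{w_j(z),w_1(z')\}\,(f_j(z)-f_1(z'))^2\big].
$$

We have $\varrho\,ww'/(w+w')\ge\frac14\min\{w,w'\}$, and each value of $(i,i')$ has probability $1/4$. Therefore

$$
D_0+D_1\le32\,Z\,\mathcal E(f). \tag{11}
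$$

*Step 4: A weak Poincaré inequality.* Let $f$ be bounded, and put

$$
\omega=\sup f-\inf f,\qquad c=\nu(f_1),\qquad Q=\int e^\phi(f_1-c)^2d\mu .
$$

On $G$, (7) gives $e^{\phi(z)}\le e^{1+\beta\zeta}\min\{w_1(z),w_1(z')\}$. Off $G$ we use $e^\phi\le1$. Then (9) yields

$$
Q\le\Gamma\,\big(e^{1+\beta\zeta}D_1+p\,\omega^2\big). \tag{12}
$$

For the unshrunken copy, (7) gives on $G$

$$
w_0(z)\le e^{2+\phi(z')}\le e^{2+\beta\zeta}w_1(z').
$$

In particular $w_0(z)\le e^{2+\beta\zeta}\min\{w_0(z),w_1(z')\}$ on $G$. We now use

$$
(f_0(z)-c)^2\le2(f_0(z)-f_1(z'))^2+2(f_1(z')-c)^2
$$

on $G$, and $w_0(f_0-c)^2\le\omega^2$ off $G$. This gives

$$
\int w_0(f_0-c)^2d\mu\le2e^{2+\beta\zeta}D_0+2e^2Q+p\,\omega^2 . \tag{13}
$$

Note that the coefficient of $Q$ in (13) does not involve $\zeta$. Since $w_1\le e^\phi$ and $e^2+\frac12<8$, (12) and (13) give

$$
Z\operatorname{Var}_{\bar\pi}f\le\frac12\int w_0(f_0-c)^2d\mu+\frac Q2
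\le22\,\Gamma e^{\beta\zeta}(D_0+D_1)+9\,\Gamma p\,\omega^2 .
$$

Using (8), (11) and $Z\ge e^{-\beta}$, we conclude that

$$
\operatorname{Var}_{\bar\pi}f\le\tau\,\mathcal E(f)+18\,\Gamma e^{-7\beta}\omega^2,\qquad \tau=704\,\Gamma e^{\beta\zeta}. \tag{14}
$$

*Step 5: Iteration.* The initial law $\bar\mu$ has density $Z/w\in[0,e^\beta]$ with respect to $\bar\pi$. By reversibility, $\bar\pi_k$ has density $P^k(Z/w)$, which also lies in $[0,e^\beta]$. Let $v_k$ be the variance of this density under $\bar\pi$, and put $\chi=18\Gamma e^{-5\beta}$. By (10) and (14),

$$
v_{k+1}-\chi\le(1-1/\tau)(v_k-\chi).
$$

Hence $v_k\le\chi+e^{2\beta-k/\tau}$, and

$$
\|\bar\pi_k-\bar\pi\|\le\sqrt{v_k}\le e^{\beta-k/(2\tau)}+\sqrt\chi .
$$

Take $C_1=2\cdot10^6\,C_0$. Then $2\tau\le C_1\beta^7e^{\beta\zeta}$. Since $\beta^{7/2}e^{-3\beta/2}\le1$, we also have $\sqrt\chi\le C_1e^{-\beta}$. ∎

### D. Proofs of the upper bounds

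*Proof of Theorem 1.* Inequality (5) follows from Proposition 1 and Theorem 4. Each round of Algorithm II makes one evaluation. ∎

*Proof of Corollary 1.* We have $t>1$ and $(t+1)/\epsilon\le\beta\le(t+2)/\epsilon$. Thus $\delta\ge1$ and $\beta\ge\max\{2,t\}$. The first term of (5) is at least $1-2e^{-t}/\alpha$. The condition on $k$ implies $k\ge2C_1\beta^8e^{\beta\zeta}$, so the two error terms sum to at most $(1+C_1)e^{-t}$. The probability of failure is therefore at most $(C_1+3)e^{-t}/\alpha=1-\sigma$. ∎

*Proof of Theorem 2.* Put

$$
\rho=1-\sigma,\qquad t=\log\frac{2(C_1+3)}\alpha>2,\qquad \epsilon'=(1-1/t)\epsilon .
$$

Make $M=\lceil\log_2(2/\rho)\rceil$ independent runs as in Corollary 1, each with imprecision $\epsilon'$ and confidence $1/2$. Except with probability $\rho/2$, some output has value at least $q-\epsilon'$.

Evaluate each output $\lceil2t^2\epsilon^{-2}\log(4M/\rho)\rceil$ times, and return the one with the largest average. By Hoeffding's inequality, all averages are within $\epsilon/(2t)$ of their means, except with probability $\rho/2$. Outside these two events, the returned point has value at least $q-\epsilon'-\epsilon/t=q-\epsilon$. It then lies in $\Theta(\epsilon,\alpha)$ by (3).

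For the cost, note that $\epsilon'\ge\epsilon/2$ and $(t+2)/\epsilon'\le(t+6)/\epsilon$. Since $\zeta\le\epsilon$,

$$
e^{(t+2)\zeta/\epsilon'}\le2e^6(C_1+3)\,\alpha^{-\zeta/\epsilon}.
$$

Each run thus has $O(t^8\epsilon^{-8}\alpha^{-\zeta/\epsilon})$ steps, and each step makes $O(t^4\epsilon^{-2})$ evaluations. The final comparison makes $O(t^2\epsilon^{-2}\log^2(e/\rho))$ evaluations. Adding these gives (6). ∎

### E. Proof of the lower bound

The coordinates of a uniform point of a simplex have nearly exponential tails. We cut the simplex so that these tails survive, while no single point has many large coordinates.

*Proof of Theorem 3.* Choose $\bar\epsilon\in(\epsilon,1)$ with $\kappa<\zeta/\bar\epsilon$. For an integer $d\ge3$ put

$$
\ell=\log d,\qquad L=\ell\,\bar\epsilon/\zeta,\qquad R=L+6,\qquad T=L+\log4 .
$$

As $d\to\infty$ we have $L^2/d\to0$ and $\log(d/R)/T\to\zeta/\bar\epsilon$. We can therefore fix $d$, independently of $\alpha$, so that

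$$
L<d,\qquad (1-L/d)^d\ge e^{-L}/2,\qquad R/d\le e^{-\kappa T}. \tag{15}
$$

*The domain.* Let $\Delta=\{x\in\mathbb R^d\mid x\ge0,\ \sum_ix_i\le d\}$ and

$$
K=\Big\{x\in\Delta\ \Big|\ \sum_i(x_i-\ell+1)_+\le R\Big\}.
$$

This is a convex polytope with non-empty interior. Every point of $K$ has at most $R$ coordinates larger than $\ell$. We claim that, for each $i$,

$$
\operatorname{vol}\{x\in K\mid x_i\ge L\}\ge e^{-T}\operatorname{vol}K. \tag{16}
$$

Let $X$ be uniform on $\Delta$. For $r\ge0$ we have $\Pr\{X_j\ge r\}=(1-r/d)_+^d\le e^{-r}$. Hence

$$
\mathbb E\sum_j(X_j-\ell+1)_+\le d\,e^{1-\ell}=e,
$$

and this sum is at most 6 with probability at least $1/2$.

Let $\mathbf e_i$ be the $i$-th unit vector. The point $L\mathbf e_i+(1-L/d)X$ is uniform on $\{x\in\Delta\mid x_i\ge L\}$. It is coordinatewise at most $L\mathbf e_i+X$, so it lies in $K$ whenever the above sum is at most 6. The left side of (16) is therefore at least $\frac12(1-L/d)^d\operatorname{vol}\Delta$. Together with (15), this proves (16).

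Let $m$ be the largest integer with $mT<\log(1/\alpha)$. It is positive for small $\alpha$. Take $\Theta=K^m$, whose dimension is $dm\le(d/T)\log(1/\alpha)$. Write $\theta_{j,i}$ for coordinate $i$ of block $j$.

*The criteria.* For $v\in\{1,\dots,d\}^m$ define

$$
W_v(\theta)=\frac\zeta\ell\min\{L,\theta_{1,v_1},\dots,\theta_{m,v_m}\},\qquad
U_v=\frac{\bar\epsilon}{\bar\epsilon-\zeta}\,(W_v-\zeta)_+ .
$$

The function $W_v$ is concave with values in $[0,\bar\epsilon]$, and $W_v-\zeta\le U_v\le W_v$. Thus $U_v$ is a Lipschitz criterion with values in $[0,1]$ and defect at most $\zeta$.

By (16), $U_v=\bar\epsilon>\epsilon$ on a fraction at least $e^{-mT}>\alpha$ of $\Theta$. So no zero of $U_v$ is an approximate domain optimizer of $U_v$.

*The number of evaluations.* Choose $v$ uniformly at random. For a fixed $\theta$, the inequality $U_v(\theta)>0$ requires $\theta_{j,v_j}>\ell$ in every block. By (15) and the maximality of $m$,

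$$
\Pr\{U_v(\theta)>0\}\le(R/d)^m\le e^{-\kappa mT}\le e^{\kappa T}\alpha^\kappa .
$$

Fix the internal randomness of the method, and run it with every evaluation answered by 0. This determines at most $N$ evaluation points and one output, none of which depends on $v$. If $U_v$ vanishes at all these points, then the true run is the same as this one, and it fails. A union bound, averaged over the internal randomness, gives $\sigma\le(N+1)e^{\kappa T}\alpha^\kappa$. ∎

*Proof of Corollary 2.* For $\zeta\le\epsilon$ the upper bound follows from Theorem 2.

For $\zeta>\epsilon$, follow [3] and draw $\lceil\alpha^{-1}\log\frac2{1-\sigma}\rceil$ uniform points. By (3), one of them has value at least $q$, except with probability $(1-\sigma)/2$. Estimate all their values to within $\epsilon/2$, with total failure probability $(1-\sigma)/2$, and return the best. For fixed $\epsilon$ and $\sigma$ this costs $O(\alpha^{-1}\log(1/\alpha))$ evaluations.

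The lower bound is trivial for $\zeta=0$. Otherwise apply Theorem 3 with $\min\{\zeta,\epsilon\}$ in place of $\zeta$, and let $\kappa$ increase to $\min\{1,\zeta/\epsilon\}$. ∎
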